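\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{cons}{Construction}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfU}{\mathbin{\mathsf{U}}}
\newcommand{\sfF}{\mathsf{F}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\cst}{\mathsf{cst}}
\newcommand{\Play}{\mathsf{Play}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\expspace}{\mathsf{EXPSPACE}}

\title{Rational Verification in Iterated Electric Boolean Games:\\
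A Short Proof for Boundedly Many Players,\\
and Why a Bound Is Needed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Oualhadj and Troquard state that it is $\pspace$-complete to decide
whether a finite memory profile is a Nash equilibrium of an iterated
electric boolean game with LTL objectives. We give a short,
self-contained proof of this statement for any fixed bound on the number
of players. Hardness holds with one player. We also show that the
statement is false when the number of players is unrestricted. If
strategies are written with propositional guards, the problem is then
$\expspace$-complete. If they are written as explicit tables, inputs of
size $s$ can be decided in space $s^{O(\log\log s)}$ but not in space
$s^{o(\log\log s)}$. No complexity-theoretic assumption is used.
\end{abstract}

\section{Introduction}

We consider agents who pursue temporal goals and pay for their actions
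out of private reserves of energy. Given a strategy for each of them, we
ask how much memory is needed to decide whether one of them would gain by
changing hers.

\paragraph{Electric boolean games}
Harrenstein, Turrini and Wooldridge~\cite{HTW15} added costs and
endowments to boolean games. Oualhadj and Troquard~\cite{OT16} studied
the iterated version with LTL objectives. Their main result
\cite[Theorem~8]{OT16} says that Nash Equilibrium Membership (NEM) is
$\pspace$-complete, as it is in games without costs~\cite{GHW15}. In
their model a deviation is profitable only if \emph{nobody} runs out of
energy. A deviator must therefore manage the reserves of all the players.

\begin{example}\label{ex:drones}
A dispatcher may send one order a day to two drones, who obey it the next
day. The order \emph{transfer} changes their batteries by $(-1,+2)$, the
order \emph{return} by $(+1,-1)$, and the order \emph{deliver} by
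$(-1,0)$. The dispatcher pays nothing and wants infinitely many
deliveries. If both batteries are empty, it is rational for her to stay
silent, since any order would exhaust a drone. If the first battery holds
one unit, silence is no longer rational: she can repeat transfer, return,
return, deliver.
\end{example}

\paragraph{Vector addition systems}
The dispatcher is running a vector addition system with states (VASS),
with one counter per drone. Such systems are a known tool for logics of
resources~\cite{ABDL18}. Lipton~\cite{Lip76} proved that their basic
problems are $\expspace$-hard. Rackoff~\cite{Rac78} obtained exponential
space upper bounds by an induction on the counters, and Rosier and
Yen~\cite{RY86} made the dependence on the dimension $d$ explicit.
Habermehl~\cite{Hab97} extended the method to linear-time properties,
with polynomial space in fixed dimension. For coverability, the factor
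$2^{O(d\log d)}$ in these bounds has been lowered to
$2^{O(d)}$~\cite{KMSSW23}. For witnesses that end in a repeatable cycle,
the bounds we know of retain the logarithm~\cite{CGOSZ26}.

\paragraph{Contributions}
We do not prove the theorem of~\cite{OT16} at full strength, because at
full strength it is false. We prove a corrected statement and refute the
original one.

In Section~\ref{sec:ne} we show that NEM is $\pspace$-complete for any
fixed bound on the number of players who can lose energy. The argument
of~\cite{OT16} uses two constructions, a cycle detection
algorithm~\cite{KS88} and multi-dimensional energy games~\cite{CRR14}.
Ours uses one construction, again a product with a B\"uchi automaton, and
two short lemmas on paths. These lemmas are a streamlined form of the
argument of Rackoff, Rosier and Yen, and the method is theirs. We prove
them in full and assume no result on VASS or on energy games.

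In Section~\ref{sec:many} we show that NEM is not in $\pspace$ when the
number of players is unrestricted. The step of~\cite{OT16} that fails is
Proposition~13, on detecting a rational deviation. For strategies written
with guards, Lipton's theorem would suffice to see this. For strategies
written as tables it does not, since the input is then exponential in the
number of counters. We settle this case by showing that the factor
$\log d$ above cannot be removed for B\"uchi objectives. To our knowledge
that construction is new. Section~\ref{sec:redis} draws the consequences
for resource redistribution.

\section{Iterated Electric Boolean Games}\label{sec:ebg}

We use the model of~\cite{OT16}, and write $\TT=\{\bot,\top\}$.

\begin{definition}[Electric boolean game]
A game $(N,A,\Phi,c,e)$ has a finite set $N$ of players and a finite set
$A$ of atoms, partitioned into sets $A_i$ for $i\in N$. Player $i$ has an
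LTL objective $\phi_i\in\Phi$ over $A$ and an endowment $e(i)\in\NN$.
Costs are given by $c:A\times\TT\to\ZZ$.
\end{definition}

A valuation $X\in\TT^A$ costs player $i$ the amount
$\cst_i(X)=\sum_{p\in A_i}c(p,X(p))$. A \emph{play} is an infinite
sequence $X_0X_1\cdots$ of valuations. It is \emph{feasible}
if\footnote{We charge the first round, as in Example~7 of~\cite{OT16}.
The recurrence displayed there leaves it free. Our results hold under
that convention too: in Construction~\ref{cons:product}, start from a
copy of the initial vertex whose outgoing edges have weight zero. In our
reductions the first round costs nothing.}
\[
 e(i)-\sum_{u<t}\cst_i(X_u)\ \ge\ 0
 \qquad\text{for all } i\in N \text{ and } t\ge 0 .
\]
Call a player \emph{consuming} if $c(p,b)>0$ for some $p\in A_i$ and
$b\in\TT$. The other players satisfy this inequality automatically.

A \emph{strategy} of player $i$ is a map
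$\sigma_i:(\TT^A)^*\to\TT^{A_i}$. A profile $\sigma=(\sigma_i)_{i\in N}$
determines a play. The \emph{payoff} of $i$ is $1$ if this play is
feasible and satisfies $\phi_i$, and $0$ otherwise.

\begin{definition}[Finite memory strategy]
A finite memory strategy of player $i$ is given by a finite set $M_i$, an
initial element of $M_i$, a choice function
$\sigma_i^{\mathfrak C}:M_i\to\TT^{A_i}$ and an update function
$\sigma_i^{\mathfrak U}:M_i\times\TT^A\to M_i$.
\end{definition}

The encoding of update functions is left open in~\cite{OT16}, so we treat
both natural choices. A \emph{table} has one line for each element of
$M_i\times\TT^A$. With \emph{guards}, each memory state has a list of
propositional formulas paired with successor states, and the first true
formula applies. Numbers are written in binary, but our lower bounds use
only the costs $-1,0,1$ and the endowment $0$. The size of the input is
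denoted by $s$.

\section{Nash Equilibria in Electric Boolean Games}\label{sec:ne}

\begin{definition}[Nash Equilibrium Membership]
A profile is a \emph{Nash equilibrium} if its play is feasible and no
player can raise her payoff by changing only her own strategy. NEM asks
this question about a given game and a given finite memory profile.
\end{definition}

\begin{theorem}\label{th:main}
Under either encoding, instances of NEM with at most $d\ge1$ consuming
players can be decided in space $(2d)^{O(d)}s^{O(1)}$. For every fixed
$d$, and in particular for every fixed bound on the number of players,
NEM is $\pspace$-complete. One player suffices for hardness.
\end{theorem}

We first bound the size of a witness in a weighted graph. We then search
for such a witness in a product graph.

\subsection{Short lassos}

A \emph{$d$-weighted graph} is a finite directed graph, possibly with
parallel edges, whose edges have weights in $\ZZ^d$. Some vertices are
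\emph{accepting}. The weight of a path is the sum of the weights of its
edges, and vectors are compared coordinatewise.

\begin{lemma}\label{lm:cycle}
Let $T\ge\max(2,d)$. Consider a $d$-weighted graph with at most $T$
vertices and with weights in $[-T,T]^d$. If some nonempty closed path
through a vertex $v$ has weight $\ge0$, then so does one of length at
most $T^{4d+3}$.
\end{lemma}

\begin{proof}
Split the path into simple cycles. Select one of them. While some vertex
of the path is uncovered, select a further cycle that contains both a
covered and an uncovered vertex. The selected cycles, at most $T$ of
them, form a connected \emph{skeleton}. It has at most $T^2$ edges, and
its weight $b$ lies in $[-T^3,T^3]^d$.

The other cycles have total weight at least $-b$. So $-b$ lies in the
cone spanned by their weights and by the negative unit vectors. By
Carath\'eodory's theorem, $-b$ is a nonnegative combination of at most
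$d$ linearly independent vectors $g_j$ among these. Cramer's rule gives
integers $\delta\ge1$ and $m_j\ge0$ with
\[
 \delta b+\sum_j m_jg_j=0,
 \qquad \delta,\,m_j\le d!\,T^{3d}\le T^{4d}.
\]
Take $\delta$ copies of the skeleton and, whenever $g_j$ comes from a
cycle, $m_j$ copies of that cycle. This multigraph is connected and
balanced, so it has an Euler tour through $v$. Only negative unit vectors
were left out of the sum, so the tour has weight $\ge0$. Its length is at
most $T^{4d}(T^2+dT)\le T^{4d+3}$.
\end{proof}

Fix a starting vertex and a \emph{credit} $x\in\ZZ^d$. The \emph{level}
of a path after $t$ steps is $x$ plus the weight of its first $t$ edges.
For $I\subseteq\{1,\dots,d\}$, the path is \emph{$I$-safe} if all its
levels are nonnegative in the coordinates of $I$. It is \emph{safe} if
this holds in all coordinates. It is \emph{winning} if it is safe and
visits accepting vertices infinitely often.

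A \emph{lasso} is a path $\alpha\beta^\omega$, where $\beta$ is a
nonempty closed path that starts at an accepting vertex and has weight
$\ge0$ in \emph{all} coordinates. Its \emph{size} is the length of
$\alpha\beta$. A lasso is $I$-safe as soon as $\alpha\beta$ is, and every
suffix of a lasso is a lasso. Safe lassos are winning.

\begin{lemma}\label{lm:lasso}
Let $S\ge\max(2,d)$. Consider a $d$-weighted graph with at most $S$
vertices and with weights in $[-S,S]^d$. If there is a winning path from
a given vertex and credit, then there is a safe lasso from them of size
at most $S^{(24d^2)^{d+1}}$.
\end{lemma}

\begin{proof}
A winning path visits some accepting vertex infinitely often. By
Dickson's lemma, the level at one of these visits is at most the level at
a later one. So a safe lasso exists.

Put $\ell_k=S^{(24d^2)^{k+1}}$ for $k\ge-1$. We show by induction on
$k=|I|$ that, from any vertex and credit, if there is an $I$-safe lasso
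then there is one of size at most $\ell_k$. Write $\ell=\ell_{k-1}\ge S$
and $T=\ell^{3d}$, so that $\ell_k=T^{8d}$. Let $H$ be the graph that
records, along with the current vertex, the levels in $I$, restricted to
$\{0,\dots,\ell^2-1\}$. Its edges keep their weights in $\ZZ^d$. It has
at most $S\ell^{2d}\le T$ vertices. Follow an $I$-safe lasso
$\alpha\beta^\omega$.

\emph{Case 1: the levels in $I$ stay below $\ell^2$ forever.} This covers
$k=0$. Here $\beta$ has weight zero on $I$, so $\alpha$ is a path of $H$
and $\beta$ is a closed path of $H$. Replace $\alpha$ by a simple path of
$H$ with the same ends, and shorten $\beta$ by Lemma~\ref{lm:cycle}
applied to $H$. The result is an $I$-safe lasso of size at most
$T+T^{4d+3}\le\ell_k$.

\emph{Case 2: at some first moment, the level in a coordinate $j\in I$ is
at least $\ell^2$.} Before that moment the path stays in $H$. After
cutting cycles of $H$, we reach the same vertex with the same levels in
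$I$ in at most $T$ steps. From there an $(I\setminus\{j\})$-safe lasso
exists, and by induction there is one of size at most $\ell$. Along its
prefix and first cycle, coordinate $j$ loses at most $S\ell\le\ell^2$. So
this lasso is $I$-safe. The total size is at most $T+\ell\le\ell_k$.
\end{proof}

\subsection{Checking feasibility and deviations}

Fix a game with at most $d$ consuming players and a finite memory profile
$\sigma$. For $J\subseteq N$ and an LTL formula $\psi$, let
$\Play(J,\psi)$ be the statement:
\begin{quote}
some feasible play satisfies $\psi$ and is consistent with $\sigma_j$ for
every $j\in J$.
\end{quote}
We use the standard translation of LTL~\cite{VW94}. The models of $\psi$
are accepted by a B\"uchi automaton whose states are bit strings of
length polynomial in $|\psi|$. Its initial state, transitions and
accepting states can be recognised in polynomial time.

\begin{cons}\label{cons:product}
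The graph $G[J,\psi]$ has vertices $(q,(m_j)_{j\in J})$, where $q$ is a
state of this automaton and $m_j\in M_j$. Take any transition from $q$ to
$q'$ on a valuation $X$ that extends $\sigma_j^{\mathfrak C}(m_j)$ for
all $j\in J$. It yields an edge
\[
 \bigl(q,(m_j)_{j\in J}\bigr)\longrightarrow
 \bigl(q',(\sigma_j^{\mathfrak U}(m_j,X))_{j\in J}\bigr).
\]
The weight of this edge lists $-\cst_i(X)$ for the consuming players $i$,
padded with zeros to dimension $d$. A vertex is accepting if $q$ is. The
initial vertex consists of the initial states, and the credit lists the
endowments of the consuming players, padded likewise.
\end{cons}

\begin{proposition}\label{prop:play}
For $\psi\in\Phi\cup\{\top\}$, the statement $\Play(J,\psi)$ can be
decided in space $(2d)^{O(d)}s^{O(1)}$.
\end{proposition}

\begin{proof}
The paths from the initial vertex that visit accepting vertices
infinitely often spell exactly the models of $\psi$ consistent with the
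strategies of $J$. Their levels are the players' reserves. Hence
$\Play(J,\psi)$ holds iff $G[J,\psi]$ has a winning path.

Lemma~\ref{lm:lasso} applies with $\log S=(sd)^{O(1)}$. Guess the short
lasso one edge at a time. Store only a step counter, the current vertex
and level, and the vertex and level at which $\beta$ began. Each takes
$(2d)^{O(d)}s^{O(1)}$ bits. Savitch's theorem makes the procedure
deterministic at the price of squaring the space.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
Any play consistent with the strategies of $N\setminus\{i\}$ arises from
a deviation of $i$: she plays her part of it round by round. Therefore
$\sigma$ is a Nash equilibrium iff
\[
 \Play(N,\top)\quad\text{and}\quad
 \Play(N\setminus\{i\},\phi_i)\Rightarrow\Play(N,\phi_i)
 \ \text{ for all } i\in N .
\]
Proposition~\ref{prop:play} gives the upper bound.

For hardness we reduce from LTL unsatisfiability, which is
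$\pspace$-complete~\cite{SC85}, as is done in~\cite{GHW15}. To keep
tables small we first pass to two atoms $p,q$ by a standard coding
(cf.~\cite{DS02}). Given $\psi$ over $p_1,\dots,p_k$, define $\psi'$ by
\[
 p_j'=\sfX^{j-1}p,\qquad (\sfX\theta)'=\sfX^k\theta',\qquad
 (\theta\sfU\eta)'=(q\to\theta')\sfU(q\wedge\eta'),
\]
leaving boolean connectives unchanged. Let
\[
 \chi=q\wedge\sfG\Bigl(q\to\bigl(\sfX^kq\wedge
 \textstyle\bigwedge_{0<j<k}\sfX^j\neg q\bigr)\Bigr)\wedge\psi' .
\]
The models of $\chi$ are the words in which $q$ holds exactly at the
multiples of $k$ and the successive blocks of $k$ values of $p$ spell a
model of $\psi$. Take one player who controls $p$ and $q$, with objective
$\chi$ and with zero costs and endowment. The strategy that always plays
$\bot$ on both atoms falsifies $\chi$. So it is a Nash equilibrium iff
$\psi$ is unsatisfiable.
\end{proof}

\begin{remark}
Suppose payoffs are redefined so that a player needs only her own reserve
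to stay nonnegative. Every check above, including the feasibility of
$\sigma$, can then be made one coordinate at a time. That variant is
$\pspace$-complete for any number of players.
\end{remark}

\section{An Unrestricted Number of Players}\label{sec:many}

\begin{theorem}\label{th:many}
Let the number of players be part of the input.
\begin{enumerate}
\item With guards, NEM is $\expspace$-complete.
\item With tables, NEM can be decided in space $s^{O(\log\log s)}$ and
cannot be decided in space $s^{o(\log\log s)}$.
\end{enumerate}
In neither case is NEM in $\pspace$.
\end{theorem}

Call a weighted graph with an initial vertex \emph{live} if it has a
winning path from that vertex with credit zero. We reduce liveness to
NEM. We then build graphs of dimension $O(h+K)$ that simulate about
$2^{K^{h-3}}$ steps of a counter machine.

\subsection{From weighted graphs to games}

\begin{lemma}\label{lm:game}
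From a $D$-weighted graph with $E$ edges and weights in $[-W,W]^D$, one
can compute a game with $D+1$ players and a profile that is a Nash
equilibrium iff the graph is not live. The time needed is $(DEW)^{O(1)}$
with guards and $4^D(DEW)^{O(1)}$ with tables.
\end{lemma}

\begin{proof}
Subdivide the edges so that all weights lie in $\{-1,0,1\}^D$, each
coordinate moving monotonically along a subdivided edge. This preserves
liveness. Let $E'$ be the new number of edges. We imitate
Example~\ref{ex:drones}, with all endowments zero.

Player $0$ has $\lceil\log_2(E'+1)\rceil$ atoms, all free of cost. Each
edge $\varepsilon$ is named by its own valuation of these atoms,
different from the all-$\bot$ one. Let $[\varepsilon]$ be the formula
describing this valuation, and let $\out(v)$ be the disjunction of the
$[\varepsilon]$ over the edges leaving $v$. With $v_0$ the initial
vertex, her objective is
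\[
 \out(v_0)\ \wedge
 \bigwedge_{\varepsilon:u\to v}
   \sfG\bigl([\varepsilon]\to\sfX\,\out(v)\bigr)
 \ \wedge\ \sfG\sfF\bigvee_{v\text{ accepting}}\out(v).
\]
Her strategy always plays $\bot$ on all her atoms.

Player $j\in\{1,\dots,D\}$ has objective $\top$ and two atoms. Setting
them to $\top$ costs $-1$ and $1$ respectively, and $\bot$ is free. Her
three memory states record coordinate $j$ of the weight of the edge named
in the previous round, or $0$ if no edge was named. She plays so that her
reserve changes by that amount.

Under this profile nothing is spent. Player $0$ has payoff $0$ and the
others have payoff $1$. If player $0$ deviates, she meets her objective
iff she names a path from $v_0$ with infinitely many accepting visits.
The reserves of the others then follow the levels of this path with a
delay of one round. So she can gain iff the graph is live. Finally, each
table has $O(4^DE')$ lines.
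\end{proof}

\subsection{Checking that counters are large}

Fix $K\ge2$ and $h\ge3$. For integers $r\ge1$ put
\[
 P(r)=K\,r(r+1)\cdots(r+K-1),\qquad f(r)=\frac1r-\frac1{P(r)} .
\]
Let $R_1=1$ and $R_{i+1}=P(R_i)$. Then $R_i\ge2^{K^{i-2}}$ for $i\ge2$.
The next lemma is modelled on the greedy property of Sylvester's sequence
of unit fractions.

\begin{lemma}\label{lm:greedy}
Let $r_1,\dots,r_h$ be positive integers. If $r_i=R_i$ for all $i$, then
$\sum_if(r_i)<1$. If $r_i<R_i$ at the first index $i$ where the two
sequences differ, then $\sum_if(r_i)\ge1$.
\end{lemma}

\begin{proof}
The sum $\sum_{j<i}f(R_j)$ telescopes to $1-1/R_i$. This gives the first
claim. Since $P(r)\ge r(r+1)$, we have $f(r)\ge1/(r+1)>0$. So $r_i<R_i$
implies $f(r_i)\ge1/R_i$, which gives the second.
\end{proof}

Although $P$ has degree $K$, we can write a multiple of $f$ as a
nonnegative combination of fractions whose denominators have degree at
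most two. For $0\le k<K$ let
\[
 C=(K-1)!,\qquad \lambda_k=(-1)^k\binom{K-1}{k},\qquad
 \gamma_k(r)=\frac{C-\lambda_k}{r+k}+\frac{Ck}{r(r+k)} .
\]
Note that $0\le C-\lambda_k\le2C$ and that
$\gamma_k(r)=C/r-\lambda_k/(r+k)$. The partial fraction expansion
$\sum_k\lambda_k/(r+k)=C/\bigl(r(r+1)\cdots(r+K-1)\bigr)$ yields
\begin{equation}\label{eq:sum}
 \sum_{k=0}^{K-1}\gamma_k(r)=CKf(r).
\end{equation}
We shall realise $\gamma_k(r)$ as the running cost of two nested clocks.
The same clocks will serve for every $k$, and this is what keeps the
dimension low.

We describe graphs as programs and call the coordinates \emph{counters}.
A \emph{pool} is a pair of counters $(a,\bar a)$, and its \emph{size} is
$a+\bar a$. A \emph{tick} moves one unit from $a$ to $\bar a$. A
\emph{rewind} is a loop that moves any number of units back. A pool of
size $r$ allows at most $r$ ticks between two rewinds.

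\begin{cons}[The test]\label{cons:test}
The test uses a \emph{purse} $z$, counters $t_0,\dots,t_{K-1}$, and two
pools $a_i,b_i$ for each \emph{tier} $i=1,\dots,h$. On entry it rewinds
and ticks every $a_i$, and then two loops add arbitrary amounts to $z$
and $t_0$. It then cycles through the \emph{stages} $k=0,\dots,K-1$.
Stage $k$ allows any sequence of the following actions.
\begin{itemize}
\item \emph{Work}: move a unit from $t_k$ to $t_{(k+1)\bmod K}$, tick
every $b_i$, and add $C$ to $z$.
\item \emph{Refill $b_i$}: pay $C-\lambda_k$ from $z$, tick $a_i$, and
rewind $b_i$.
\item \emph{Refill $a_i$}: pay $Ck$ from $z$, and rewind $a_i$.
\end{itemize}
Leaving a stage costs a toll of $2CKh+1$ from $z$. It also adds $1$ to
every counter $b_i$ if $k<K-1$, and subtracts $K-1$ from every counter
$b_i$ if $k=K-1$. The only accepting vertex lies on the way from stage
$K-1$ back to stage $0$.
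\end{cons}

\begin{lemma}\label{lm:test}
Suppose the test is entered with nonnegative counters, the pools $a_i$
and $b_i$ both having size $r_i$. There is a winning path iff all $r_i$
are positive and $\sum_if(r_i)<1$.
\end{lemma}

\begin{proof}
The entry can be passed iff all $r_i$ are positive, so assume they are.
During stage $k$ the pool $b_i$ has size $r_i+k$. Put
$g_k=C-\sum_i\gamma_k(r_i)$ and $g=\sum_kg_k$. By~\eqref{eq:sum},
$g=CK\bigl(1-\sum_if(r_i)\bigr)$. We show that there is a winning path
iff $g>0$.

Suppose there is a winning path. Consider one visit to stage $k$, with
$w$ works, $u$ refills of $b_i$ and $u'$ refills of $a_i$. Counting ticks
gives $w\le(u+1)(r_i+k)$ and $u\le(u'+1)r_i$. Hence
\[
 u\ge\frac{w}{r_i+k}-1,\qquad u'\ge\frac{w}{r_i(r_i+k)}-2 .
\]
So the refills of tier $i$ cost at least
$w\gamma_k(r_i)-2C-2Ck\ge w\gamma_k(r_i)-2CK$. With the toll included,
the visit changes $z$ by at most $wg_k-1$.

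After $\nu$ completed visits, let $w_k$ be the total work done in stage
$k$. The sum $\tau=t_0+\dots+t_{K-1}$ is constant after the entry, and
$t_1+\dots+t_k$ has changed by $w_0-w_k$. So $|w_k-w_0|\le\tau$. The
purse has therefore changed by at most
\[
 \sum_kw_kg_k-\nu\ \le\ w_0\,g+\tau\sum_k|g_k|-\nu .
\]
The path completes infinitely many visits and keeps $z\ge0$, so $g>0$.

Conversely, let $g>0$. Add $w$ units to $t_0$ and work $w$ times in every
visit. Refill a pool, completely, only when it must tick and cannot. In
addition refill each $b_i$ at the end of the visit, so that the stage can
be left. Now $u\le w/(r_i+k)+2$ and $u'\le u/r_i+1$. So a round of $K$
stages changes $z$ by at least $wg-B$, where $B$ does not depend on $w$.
Choose $w\ge B/g$. The total paid during a round has a bound that is the
same for all rounds. Adding this bound to $z$ on entry gives a winning
path.
\end{proof}

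\subsection{Simulating a counter machine}

A \emph{three-counter machine} has finitely many states, and transitions
that increment a counter, decrement a positive counter, or test a counter
for zero. It \emph{halts} if it has a run from its initial state, with
zero counters, to its final state.

We now fill the pools by multiplications that may lose units. The test
will then certify that nothing was lost. Complementary counters go back
to Lipton~\cite{Lip76}. The idea of validating zero tests by counting
transferred units is from~\cite{CLLLM21}.

\begin{cons}\label{cons:machine}
Let $\MM$ be a three-counter machine. The graph $G[\MM,K,h]$ has the
counters of the test, a counter $t_K$, and three more pools $x_1,x_2,x_3$
in tier $h-1$. It sets $a_1=b_1=1$, runs the \emph{blocks}
$i=1,\dots,h-1$, and enters the test.

Block $i$ adds $K$ to $t_0$ and runs the \emph{steps} $k=0,\dots,K-1$. It
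ends with a loop, each iteration of which decrements $t_K$ and increments
the first counter of every pool of tier $i+1$.

Step $k$ of block $i$ performs any number of \emph{sweeps} of $a_i$. A
sweep of a pool $(a,\bar a)$ in step $k$ subtracts $1$ from $t_k$ and
adds $k$ to $t_{k+1}$. It then moves any number of units in one
direction, either \emph{forward} from $a$ to $\bar a$ or \emph{backward},
adding $1$ to $t_{k+1}$ for each unit moved. The sweep is \emph{full} if
the number of units moved is the size of the pool.

Step $1$ of block $h-1$ begins by following transitions of $\MM$ from its
initial state to its final state. Counter $j$ of $\MM$ is represented by
$\bar x_j$. An increment ticks $x_j$, and a decrement undoes a tick. A
zero test is a forward sweep of $x_j$ followed by a backward sweep of
$x_j$.
\end{cons}

This graph has dimension $4h+K+8$ and $O(hK+|\MM|)$ edges. Its weights
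are at most $2hK!+1$ in absolute value.

\begin{lemma}\label{lm:machine}
If $G[\MM,K,h]$ is live, then $\MM$ halts. If $\MM$ halts within
$R_{h-1}$ steps, then $G[\MM,K,h]$ is live.
\end{lemma}

\begin{proof}
On a safe path that reaches the test, all pools of tier $i$ receive a
common size $r_i$, which they keep until the test. Step $k$ of block $i$
puts at most $r_i+k$ units into $t_{k+1}$ for each unit it takes from
$t_k$. Call a moment \emph{clean} if $t_0=\dots=t_K=0$. Multiplying over
the steps, we obtain:
\begin{itemize}
\item[$(*)$] If block $i$ starts clean and $r_i\ge1$, then
$r_{i+1}\le P(r_i)$. Equality holds iff all sweeps of the block are full
and the block ends clean.
\end{itemize}

Take a winning path. By Lemma~\ref{lm:test}, all $r_i$ are positive and
$\sum_if(r_i)<1$. We have $r_1=R_1$, and block $1$ starts clean. Suppose
that $r_j=R_j$ for $j\le i$ and that block $i$ starts clean. Then
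$r_{i+1}\le R_{i+1}$ by $(*)$, and Lemma~\ref{lm:greedy} forces equality.
By $(*)$ again, the sweeps of block $i$ are full and it ends clean. By
induction, all sweeps are full. A full forward sweep of $x_j$ requires
$\bar x_j=0$, and the full backward sweep restores this value. So every
zero test is correct, and $\MM$ halts.

Conversely, let $\MM$ halt within $R_{h-1}$ steps. Make all sweeps full,
alternating directions on each $a_i$, and empty each $t_k$ in turn. Step
$1$ of block $h-1$ starts with $t_1=KR_{h-1}\ge2R_{h-1}$, which pays for
all the zero tests. The pools $x_j$ have size $R_{h-1}$, which allows all
the increments. By $(*)$ we get $r_i=R_i$ for all $i$.
Lemmas~\ref{lm:greedy} and~\ref{lm:test} then give a winning path.
\end{proof}

\subsection{Proof of Theorem~\ref{th:many}}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:main}. With guards we may
take $d\le s$. With tables we have $2^{|A|}\le s$, and every consuming
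player owns an atom, so we may take $d\le\log_2s$.

For the lower bounds we use the classical simulation of Turing machines
by counter machines~\cite{FMR68}, in which two counters hold the halves
of the tape and the third serves for arithmetic. Let a language $L$ be
decidable in space $\mu(m)\ge m$. Then there is an integer $\kappa\ge1$
such that, from a word $\xi$ of length $m$, one can compute in polynomial
time a three-counter machine $\MM_\xi$ with the following property. It
halts iff $\xi\in L$, and in that case it halts within $2^{\kappa\mu(m)}$
steps.

Suppose that $\mu(m)\le K^p$ for an integer $p\ge0$, and put
$h=p+3+\lceil\log_2\kappa\rceil$. Then
$R_{h-1}\ge2^{K^{h-3}}\ge2^{\kappa\mu(m)}$. By Lemma~\ref{lm:machine},
$\xi\in L$ iff $G[\MM_\xi,K,h]$ is live. By Lemma~\ref{lm:game}, this
holds iff the associated profile is not a Nash equilibrium.

\emph{Guards.} For $L\in\expspace$, take $K=2$ and $p$ polynomial in $m$.
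The reduction runs in polynomial time. As $\expspace$ is closed under
complement, NEM is $\expspace$-hard. The space hierarchy
theorem~\cite{SHL65} gives $\pspace\ne\expspace$.

\emph{Tables.} Take $K=\lceil\sqrt m\,\rceil+1$, $p=m$ and $\mu(m)=K^m$.
This function is space constructible. By the space hierarchy theorem,
some language $L$ is decidable in space $\mu$ but not in space $o(\mu)$.
The graph has dimension $O(m)$ and polynomially many edges. Its weights
are $2^{O(m)}$, since $K!=2^{O(\sqrt m\log m)}$. So the instance of NEM
is computed in time $2^{O(m)}$ and has size $s=2^{O(m)}$. An algorithm
for NEM in space $s^{o(\log\log s)}$ would decide $L$ in space
$2^{o(m\log m)}$. This is $o(\mu(m))$, because
$\mu(m)\ge2^{(m\log_2m)/2}$, and we have a contradiction.
\end{proof}

\section{Resource redistributions}\label{sec:redis}

A \emph{redistribution} is an endowment function with the same total as
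$e$. Rational Construction (RC) asks whether some redistribution makes a
given profile a Nash equilibrium. Rational Elimination (RE) asks whether
some redistribution prevents it from being one. The statement that both
are $\pspace$-complete \cite[Theorem~16]{OT16} needs the same correction.

\begin{corollary}
Under either encoding, RC and RE are $\pspace$-complete for every fixed
bound on the number of consuming players. When the number of players is
unrestricted, neither is in $\pspace$.
\end{corollary}

\begin{proof}
Redistributions have polynomial size, so we can enumerate them and apply
Theorem~\ref{th:main} to each. All our hard instances have total
endowment zero. On them RC coincides with NEM, and RE with its
complement.
\end{proof}

\section{Conclusion}

For a fixed number of players, equilibria of iterated electric boolean
games can be verified in polynomial space by guessing short lassos in a
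product graph. For an unrestricted number they cannot, whether strategies
are given by guards or by tables, because a deviator can use the other
players as counters. Our lower bound relies on the arbitrary credit that
the test takes on entry. We have not determined whether it can be adapted
to the boundedness problem for VASS.

\begin{thebibliography}{99}

\bibitem{ABDL18} N.~Alechina, N.~Bulling, S.~Demri and B.~Logan. On the
complexity of resource-bounded logics. \emph{Theoretical Computer
Science} 750, 2018.

\bibitem{CRR14} K.~Chatterjee, M.~Randour and J.-F.~Raskin. Strategy
synthesis for multi-dimensional quantitative objectives. \emph{Acta
Informatica} 51, 2014.

\bibitem{CGOSZ26} W.~Czerwi\'nski, R.~Guttenberg, {\L}.~Orlikowski,
H.~Sinclair-Banks and Y.~Zheng. Exploring VASS parameterised by geometric
dimension. \emph{ICALP}, 2026. arXiv:2602.15483.

\bibitem{CLLLM21} W.~Czerwi\'nski, S.~Lasota, R.~Lazi\'c, J.~Leroux and
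F.~Mazowiecki. The reachability problem for Petri nets is not elementary.
\emph{Journal of the ACM} 68, 2021.

\bibitem{DS02} S.~Demri and Ph.~Schnoebelen. The complexity of
propositional linear temporal logics in simple cases. \emph{Information
and Computation} 174, 2002.

\bibitem{FMR68} P.~C.~Fischer, A.~R.~Meyer and A.~L.~Rosenberg. Counter
machines and counter languages. \emph{Mathematical Systems Theory} 2,
1968.

\bibitem{GHW15} J.~Gutierrez, P.~Harrenstein and M.~Wooldridge. Iterated
Boolean games. \emph{Information and Computation} 242, 2015.

\bibitem{Hab97} P.~Habermehl. On the complexity of the linear-time
$\mu$-calculus for Petri nets. \emph{ICATPN}, LNCS 1248, 1997.

\bibitem{HTW15} P.~Harrenstein, P.~Turrini and M.~Wooldridge. Electric
Boolean games: redistribution schemes for resource-bounded agents.
\emph{AAMAS}, 2015.

\bibitem{KS88} S.~R.~Kosaraju and G.~F.~Sullivan. Detecting cycles in
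dynamic graphs in polynomial time. \emph{STOC}, 1988.

\bibitem{KMSSW23} M.~K\"unnemann, F.~Mazowiecki, L.~Sch\"utze,
H.~Sinclair-Banks and K.~W\k{e}grzycki. Coverability in VASS revisited:
improving Rackoff's bound to obtain conditional optimality. \emph{ICALP},
2023. arXiv:2305.01581.

\bibitem{Lip76} R.~J.~Lipton. The reachability problem requires
exponential space. Technical Report 62, Yale University, 1976.

\bibitem{OT16} Y.~Oualhadj and N.~Troquard. Rational verification in
iterated electric boolean games. \emph{EPTCS}, 2016. arXiv:1604.03773.
Statement numbers refer to the proceedings version.

\bibitem{Rac78} C.~Rackoff. The covering and boundedness problems for
vector addition systems. \emph{Theoretical Computer Science} 6, 1978.

\bibitem{RY86} L.~E.~Rosier and H.-C.~Yen. A multiparameter analysis of
the boundedness problem for vector addition systems. \emph{Journal of
Computer and System Sciences} 32, 1986.

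\bibitem{SC85} A.~P.~Sistla and E.~M.~Clarke. The complexity of
propositional linear temporal logics. \emph{Journal of the ACM} 32, 1985.

\bibitem{SHL65} R.~E.~Stearns, J.~Hartmanis and P.~M.~Lewis. Hierarchies
of memory limited computations. \emph{Symposium on Switching Circuit
Theory and Logical Design}, 1965.

\bibitem{VW94} M.~Y.~Vardi and P.~Wolper. Reasoning about infinite
computations. \emph{Information and Computation} 115, 1994.

\end{thebibliography}
\end{document}
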